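# A Near-Optimality Theorem for Greedy MDL Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The experiments in [Tian, 2000] suggest that the greedy algorithm K3 rarely misses the parent set of minimum description length (MDL). This paper compares greedy search with all other algorithms, one conditional probability table at a time. Let the $n$ predecessors of a variable be independent and identically distributed, and let the variable follow an arbitrary table mixed with enough uniform noise. We show that if any algorithm finds its parents in time $t$, then K3 with lookahead finds them, as the unique MDL optimum, in time $t^{O(\log\log t)}$. We also show that an algorithm which guarantees optimality needs time $n^{\Omega(\log N/\log\log N)}$ on $N$ typical cases from every binary network with moderate in-degree and probabilities bounded away from zero. This nearly matches Tian's upper bound. Both results assume the exponential hardness of circular learning with errors, the problem underlying fully homomorphic encryption.

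## 1 Introduction

Given a variable ordering, a Bayesian network is learned by choosing a parent set for each variable separately. Greedy search does this quickly but may stop too early. Exact search under the MDL score examines $n^{O(\log N)}$ sets for a variable with $n$ predecessors and $N$ cases. [Tian, 2000] proved this bound and used his exact algorithm to evaluate the greedy algorithm K3. He observed that K3 almost always reached the optimum, and that the cost of exact search appeared to be a small power of $N$.

These observations raise two questions. When greedy search fails on a conditional probability table, could a different algorithm succeed on that table? And can exact search be fast on data sampled from an ordinary network? Existing hardness results exhibit some difficult table or database, so they answer neither question.

We give answers under a cryptographic assumption. Let K3($r$) be the version of K3 that may add up to $r$ parents in one step.

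1. For i.i.d. predecessors and *every* sufficiently noisy table, an algorithm that finds the parents in time $t$ can be replaced by K3($r$) with $n^r=t^{O(\log\log t)}$ (Theorem 1). In particular, lookahead $O(\log\log n)$ succeeds whenever a polynomial-time algorithm does. The competing algorithm may know the table and may use the data in any way.

2. For *every* binary network with moderate in-degree and probabilities bounded away from zero, every exact algorithm takes time $n^{\Omega(\log N/\log\log N)}$ on most samples (Theorem 2). This includes networks on which K3 finds the optimum at once.

The first result needs some noise, since Gaussian elimination recovers a noiseless parity on which greedy search sees nothing. Against polynomial-time algorithms it is enough to weaken the table by a factor $2^{O((\log\log n)^2)}=n^{o(1)}$.

The proof places the parents at positions given by short shares of a secret key. We then generate cases from the network using only an encryption of that key.

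Section 2 defines the problem and the assumption, and Section 3 discusses earlier results. Section 4 describes where greedy search can stall. Section 5 analyzes K3($r$). Section 6 constructs the case generator. Sections 7 and 8 derive the two theorems, and Section 9 lists what remains open.

## 2 The Learning Problem

Let $Y$ be a variable with predecessors $X_1,\dots,X_n$. Every variable has $q$ states, where $q\ge2$ is fixed. Logarithms are to base 2. On a database of $N$ cases, a set $U$ of predecessors has the score

$$MDL(Y|U)=H(Y|U)+\frac{\log N}{2}(q-1)q^{|U|},\qquad H(Y|U)=-\sum_{y,u}N_{y,u}\log\frac{N_{y,u}}{N_u}.\tag{1}$$

Here $N_{y,u}$ and $N_u$ count the cases that match an instantiation. Smaller scores are better.

Until Section 8, the predecessors are independent with a common positive distribution $\nu$. A *table* is any conditional distribution $f(y|x)$ with $x\in[q]^k$ and $k\ge1$. A *placement* is a list of $k$ distinct predecessors. We write $PA$ for the set of them and $x$ for their values. At *signal level* $\varepsilon\in(0,1]$, the child is drawn from

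$$P(y|x)=\frac{1-\varepsilon}{q}+\varepsilon f(y|x).\tag{2}$$

An algorithm *finds the parents* if, given independent cases under a uniformly random placement, it outputs $PA$ with probability at least $1/2$.

In lower bounds, algorithms are randomized Boolean circuits and time means circuit size. Thus $f$, $\nu$ and $\varepsilon$ may be built in. Cases are unlimited, although an algorithm of time $t$ reads at most $t$ of them. Our reductions round real numbers to $O(\log t)$ bits. This changes all probabilities by $o(1)$ and will not be mentioned again. Distance between distributions means total variation distance.

We now describe the hardness assumption. Let $Q$ be a prime, let $L=\lceil\log Q\rceil$, and let $z\in\mathbb F_Q^d$ be a uniformly random *key* with bits $z[1],\dots,z[dL]$. A *ciphertext* is a vector $c=(a,b)\in\mathbb F_Q^d\times\mathbb F_Q$, and its *phase* is

$$\phi(c)=b-\langle a,z\rangle .$$

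A learning with errors (LWE) *sample* is a ciphertext whose part $a$ is uniform and whose phase is an independent small error [Regev, 2009]. An instance of *circular LWE* consists of

- $2(d+1)L$ independent samples, called the plain samples;
- for each $j\le dL$, $p\le d+1$ and $0\le l<L$, a ciphertext $K_{j,p,l}$, which is a fresh sample with $z[j]\,2^l$ added to coordinate $p$.

**Assumption.** *There are constants $a_0,c_0>0$, primes $Q=Q(d)\in[d^4,d^{a_0}]$, and error distributions on the integers of magnitude at most $Q/d^4$, such that for all large $d$ no circuit of size $2^{c_0d}$ recovers $z$ from an instance with probability at least $1/2$.*

The instance is the public key of the scheme of [Gentry et al., 2013], together with encryptions of the bits of its secret key. Publishing such encryptions is the usual way to obtain unbounded homomorphic encryption; see [Micciancio and Vaikuntanathan, 2024]. For $Q\approx d^6$ and truncated Gaussian errors of width $\sqrt d$, the best known attacks take time $2^{\Theta(d)}$. The assumption is not known to follow from the hardness of plain LWE.

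All constants below depend only on $q$ and the assumption, and in Section 8 also on a positivity bound $\alpha$. We always take $n$ larger than such a constant.

## 3 Previous Work

The greedy algorithm K2 is due to [Cooper and Herskovits, 1992], and its MDL version K3 to [Bouckaert, 1994]. Exact search by branch and bound was introduced in [Suzuki, 1996] and improved in [Tian, 2000]. From the latter we use the fact that, for large $N$, an optimal parent set has at most $\log N$ members. [Koivisto, 2006] proved that minimizing (1) is LOGSNP-hard on worst-case databases.

In learning theory, a function of few hidden variables is called a junta. [Feldman et al., 2009] reduced learning juntas under the uniform distribution to learning sparse noisy parities. This identifies parity as a hardest table, but gives no lower bound for other tables. Cryptographic lower bounds are known for sparse noisy linear functions [Gupte et al., 2022] and for the class of logarithmic juntas [Applebaum et al., 2010]. [Vardi, 2026] obtained the latter from subexponential LWE. These results show that a class contains hard members. They do not decide whether a given table is hard.

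The difficulty of a given table has been studied through its *leap*, the number of variables that must be examined together to make progress [Abbe et al., 2023, Joshi et al., 2024]. The leap governs the complexity of statistical query and gradient-type algorithms. To our knowledge, no corresponding lower bound for every table was known against unrestricted algorithms.

Our reduction uses several known techniques:

- Homomorphic evaluation of branching programs with a polynomial modulus [Brakerski and Vaikuntanathan, 2014], in the multiplexer form of [Chillotti et al., 2016].
- Erasing the history of a ciphertext by repeated refreshing [Ducas and Stehlé, 2016].
- Using circular security to encrypt arbitrary functions of the key [Barak et al., 2010].
- Short polynomial shares [Rabin, 1989], and local rounding of shares of a phase [Dodis et al., 2016].

We prove the forms of these that we need. The new step is to combine them into a generator for an arbitrary table in which the non-parents are statistically independent of everything else. Section 8 also uses the known idea of treating a refutation algorithm as a statistical test [Vadhan, 2017].

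## 4 The Search Space

We identify the parents with $[k]$. Suppose that a search has found a proper subset $T$ of them, and let $W=[k]\setminus T$ be the rest.

For a function $g(y|x)$, let $E_ig$ be its average over $x_i\sim\nu$. Put

$$E_J=\prod_{i\in J}E_i,\qquad D_J=\prod_{i\in J}(I-E_i),\qquad \|g\|=\mathbb E_{x\sim\nu^k}\sum_y|g(y|x)| .$$

The table visible from $T$ is $f_T=E_Wf$. The benefit of adding $J\subseteq W$ is measured by

$$\Delta(T,J)=\|f_{T\cup J}-f_T\| .\tag{3}$$

At signal level $\varepsilon$ all these quantities are multiplied by $\varepsilon$. Noise therefore does not change which steps are informative.

If $f$ depends on all of its arguments, its leap is

$$\ell(f)=\max_{T\subsetneq[k]}\ \min\{|J|:\ J\subseteq[k]\setminus T,\ \Delta(T,J)>0\}.$$

We next separate the part of $f$ that steps of fewer than $r$ variables cannot see. Expanding $\prod_{i\in W}(E_i+(I-E_i))$ gives $f=\sum_{J\subseteq W}D_JE_{W\setminus J}f$. The term with $J=\emptyset$ is $f_T$. Define

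$$h=\sum_{J\subseteq W,\ |J|\ge r}D_JE_{W\setminus J}f .$$

Group the sets $J$ by the set $B$ of their $r$ smallest elements. Within a group, the sum over the elements above $\max B$ gives the identity operator, so

$$h=\sum_{B\subseteq W,\ |B|=r}D_B\,g_B,\qquad g_B=E_{\{i\in W\setminus B:\ i<\max B\}}f .\tag{4}$$

Each $g_B$ takes values in $[0,1]$.

For nonempty $J$ we have $D_JE_{W\setminus J}f=D_J(f_{T\cup J}-f_T)$. Each factor $I-E_i$ at most doubles the norm. Hence

$$\|f-f_T-h\|\le\sum_{J\subseteq W,\ 0<|J|<r}2^{|J|}\Delta(T,J).\tag{5}$$

Our lower bounds hold for signal levels up to

$$\varepsilon_0(k,r)=\frac1{2q\,\min\{5^k,(5k)^r\}},\qquad\text{which satisfies}\qquad \varepsilon_0\sum_{j\le r}4^j\binom kj\le\frac1{2q}.\tag{6}$$

For $\varepsilon\le\varepsilon_0$ and $\omega\in\{0,1\}$, let

$$P_\omega(y|x)=\frac{1-\varepsilon}q+\varepsilon f_T(y|x)+\omega\varepsilon\,h(y|x).\tag{7}$$

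This is a conditional distribution, because $\sum_yh(y|x)=0$ and because (4) and (6) give $\varepsilon|h|\le1/(2q)$.

## 5 Greedy Search with Lookahead

Figure 1 shows K3($r$). The original K3 is the case $r=1$.

```
Algorithm K3(r)
INPUT:  database, child Y, lookahead r
OUTPUT: parent set U

U = empty set;
REPEAT {
    among nonempty sets J of at most r predecessors outside U,
        choose one that minimizes MDL(Y | U ∪ J);
    IF such a set exists and MDL(Y | U ∪ J) < MDL(Y | U)
        THEN U = U ∪ J;
        ELSE RETURN U;
}
```

Figure 1: K3 with lookahead $r$.

Say that $f$ has *margin $\lambda$ at lookahead $r$* if every $T\subsetneq[k]$ has a set $J\subseteq[k]\setminus T$ with $|J|\le r$ and $\Delta(T,J)\ge\lambda$. We analyze the algorithm on such a table when

$$N>(4n)^8\qquad\text{and}\qquad\frac N{\log N}\ge\frac{12\,q^{k+1}}{(\varepsilon\lambda)^2}.\tag{8}$$

Let $\hat P$ be the empirical distribution. Let $\Lambda_U$ be $N$ times the relative entropy, in bits, of the empirical distribution of $(X_U,Y)$ from the true one.

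[Agrawal, 2020] proved that for $N$ draws from a distribution on $M$ points, the empirical relative entropy $V$ in nats satisfies $\mathbb E\,e^{\theta NV}\le(1-\theta)^{-(M-1)}$ for $0\le\theta<1$. Taking $\theta=1/2$ and $u=|U|$ gives

$$\Pr\big[\Lambda_U\ge2q^{u+1}+2(u+1)\log n\big]\le\tfrac12n^{-u-1}.$$

There are at most $n^u/u!$ sets of size $u$, and $2(u+1)\le q^{u+1}$. So with probability at least $1-2/n$,

$$\Lambda_U\le q^{|U|+1}\log(4n)<\tfrac18q^{|U|+1}\log N\qquad\text{for all }U.\tag{9}$$

This event has two consequences.

1. *Removing the non-parents from a set lowers its score.* Let $T=U\cap PA\ne U$. The true distribution satisfies $P(y|x_U)=P(y|x_T)$. The chain rule for relative entropy therefore gives $H(Y|T)-H(Y|U)\le\Lambda_U$. The penalties differ by at least
$$\tfrac12(q-1)^2q^{|U|-1}\log N\ge\tfrac18q^{|U|+1}\log N .$$
By (9), $MDL(Y|T)<MDL(Y|U)$.

2. *Every $T\subsetneq PA$ is improved by adding at most $r$ parents.* Choose $J$ with $|J|\le r$ and $\Delta(T,J)\ge\lambda$. Let $\eta$ be the $\ell_1$ distance between $\hat P$ and $P$ on $(X_{PA},Y)$. Pinsker's inequality, (8) and (9) give
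$$\eta\le\sqrt{2\ln2\cdot\Lambda_{PA}/N}\le\varepsilon\lambda/8 .$$
The $\ell_1$ distance between $P(x_{T\cup J},y)$ and $P(x_{T\cup J})P(y|x_T)$ is at least $\varepsilon\lambda$. Replacing $P$ by $\hat P$ moves the first of these by at most $\eta$ and the second by at most $3\eta$. Their empirical versions are thus at least $\varepsilon\lambda/2$ apart. By Pinsker's inequality again,
$$H(Y|T)-H(Y|T\cup J)\ge\frac{N(\varepsilon\lambda)^2}{8\ln2}>q^{k+1}\log N,$$
which exceeds the whole penalty of $T\cup J$.

It follows that $PA$ is the unique optimum. Also, when the current set lies in $PA$, a candidate containing a non-parent is beaten by the current set or by another candidate. So K3($r$) stays inside $PA$ and stops only at $PA$.

**Lemma 1** *If $f$ has margin $\lambda$ at lookahead $r$ and (8) holds, then with probability at least $1-2/n$ the set $PA$ is the unique MDL optimum, and K3($r$) returns it after $O(kn^r)$ score evaluations.*

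## 6 Generating Cases from an Encrypted Key

In this section we turn an instance of circular LWE into a source of cases from (7). The placement will determine the key. We take $d$ large and $k\le d$.

**Encrypting a function of the key.** Represent the sign $+1$ by the phase $0$, and the sign $-1$ by the phase $(Q-1)/2$. Let $\mathcal C_\sigma$ be the set of ciphertexts whose phase is within $Q/8$ of the representative of $\sigma$.

Let $c_{p,l}$ be the binary digits of the coordinates of a ciphertext $c$. Then

$$M_j(c)=\sum_{p,l}c_{p,l}K_{j,p,l}$$

equals $z[j]\,c$ plus a sum of at most $(d+1)L$ samples. Consequently $c_0+M_j(c_1-c_0)$ has the phase of $c_{z[j]}$, up to an error of at most $(d+1)LQ/d^4$.

Now take a branching program of length at most $d^2L+1$ that reads bits of $z$ and outputs a sign $\sigma$. Label each sink by the ciphertext $(0,b)$, where $b$ represents its sign. Label each node that reads $z[j]$ by $c_0+M_j(c_1-c_0)$, where $c_0$ and $c_1$ label its successors. Errors accumulate only along the path selected by $z$. Since $L=O(\log d)$, the label of the source has phase within $Q/1000$ of the representative of $\sigma$.

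**Erasing the program.** The ciphertext just obtained depends on the whole program. We need one whose distribution depends on the program only through $\sigma$. For this we repeat the following two steps.

1. Replace $c$ by the result of evaluating the program that computes $\phi(c)$ from the bits of $z$ and outputs the sign with the nearer representative. This program has length $dL$ and width $Q$.
2. Add a uniformly random subset of the plain samples. Then add a uniform integer from $[-Q/10,Q/10]$ to the last coordinate.

These steps define a Markov chain on each $\mathcal C_\sigma$.

Call the instance *good* if it has two properties. First, the pair ($a$-part, phase) of the random subset sum is within distance $1/10$ of the pair obtained by making its $a$-part uniform and independent. Second, $z$ is the only key under which all plain samples have phase of magnitude at most $Q/d^4$.

An instance is good with probability $1-o(1)$. For the first property, fix the errors and put $m_0=2(d+1)L$. Let $A_e$ be the number of subsets with total error $e$. Summing the $a$-parts is a universal hash of the subset. By the leftover hash lemma and the Cauchy–Schwarz inequality, the expected distance is at most

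$$\sum_{e:A_e>0}\frac{A_e}{2^{m_0}}\sqrt{Q^d/A_e}\le\sqrt{Q^{d+1}/2^{m_0}}=o(1).$$

For the second property, each of fewer than $Q^d$ wrong keys passes with probability at most $2^{-m_0}$.

Fix a good instance and start the chain from two members of $\mathcal C_\sigma$. After step 1 their phases differ by at most $Q/500$. A shift of this size moves the uniform integer of step 2 by distance less than $1/10$. So after step 2 the two distributions are within $3/10$ of each other.

The chain therefore contracts distance by a factor of at least 2. After $d$ rounds it is within $2^{-d}$ of its stationary distribution $\pi_\sigma$, which depends only on $\sigma$ and the instance. Define

$$\beta=\tfrac12\Big(\mathbb E_{\pi_{+}}\cos\tfrac{2\pi\phi(c)}Q-\mathbb E_{\pi_{-}}\cos\tfrac{2\pi\phi(c)}Q\Big).$$

The definition of $\mathcal C_\pm$ gives $1/2\le\beta\le1$.

**Placing the parents.** Fix $f$, $T$ and $r$ with $|W|\ge r$. Put $m=\lceil d/r\rceil$, and suppose that $kQ^m\le n$. Pad $z$ with zeros and cut it into $z_0,\dots,z_{r-1}\in\mathbb F_Q^m$. The *share* of $i\in W$ is

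$$s_i=z_0+iz_1+\dots+i^{r-1}z_{r-1}\in\mathbb F_Q^m .$$

Any $r$ shares determine $z$ linearly, by interpolation.

Assign one predecessor to each $i\in T$, and one to each pair $(i,v)\in W\times\mathbb F_Q^m$, by a uniformly random injection. The injection is kept fixed throughout a database. Parent $i\in W$ is declared to be the variable $(i,s_i)$. This placement is uniformly random, and the generator is not told the shares.

**Correlating $r$ unknown positions.** Let $B\subseteq W$ have size $r$, and suppose that we have a program for a sign $\sigma$. We produce signs $\rho_{i,v}$ for all $i\in B$ and $v\in\mathbb F_Q^m$ as follows.

Choose a uniform sign $\tau$, and obtain a ciphertext $c=(a,b)$ for $\sigma\tau$ as above. By interpolation, compute vectors $a_i$ such that $\sum_{i\in B}\langle a_i,s_i\rangle=\langle a,z\rangle$ holds for every key. Choose $b_i\in\mathbb F_Q$, for $i\in B$, uniformly subject to $\sum_i b_i=b$. Draw independent signs with

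$$\mathbb E\,\rho_{i,v}=\cos\frac{2\pi(b_i-\langle a_i,v\rangle)}Q .$$

Finally, multiply the signs with $i=\min B$ by $\tau$.

Write $\rho_i=\rho_{i,s_i}$ for the signs at the parents. Given $c$, the numbers $u_i=b_i-\langle a_i,s_i\rangle$ are uniform subject to $\sum_i u_i=\phi(c)$. Any $r-1$ of them are independent and uniform. So the product of the $\rho_i$ over a nonempty proper subset of $B$ has mean zero.

For the full product, expand the cosines into exponentials. Only the two terms with all exponents of equal sign survive, and

$$\mathbb E\prod_{i\in B}\cos\frac{2\pi u_i}Q=2^{1-r}\cos\frac{2\pi\phi(c)}Q .$$

If $c$ has exactly the distribution $\pi_{\sigma\tau}$, averaging over $c$ and $\tau$ gives

$$\Pr[(\rho_i)_{i\in B}=\rho]=2^{-r}\Big(1+2^{1-r}\beta\sigma\prod_{i\in B}\rho_i\Big).\tag{10}$$

**Producing a case.** Let $\varepsilon\le\varepsilon_0(k,r)$. Let $\omega$ be either the constant 1 or a designated bit of $z$. For now suppose that $\beta$ is known, and put

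$$\kappa=\varepsilon q\,4^r\binom{|W|}r\Big/\beta .$$

By (6), $\kappa\le1$.

Each predecessor will receive two candidate values $R^+$ and $R^-$. For $\rho\in\{\pm1\}^B$, let $R^\rho\in[q]^k$ list the values of the parents when parent $i\in B$ uses its candidate $\rho_i$ and the other parents use $R^+$. Define

$$G=\omega\kappa\,2^{-r}\sum_{\rho'\in\{\pm1\}^B}\Big(\prod_{i\in B}\rho'_i\Big)\,g_B(y|R^{\rho'})\ \in[-1,1].\tag{11}$$

The generator is shown in Figure 2.

> With probability $1/2$, draw all predecessors from $\nu$, draw $Y$ from $(1-2\varepsilon)/q+2\varepsilon f_T(y|x)$, and stop. Otherwise:
>
> 1. Draw a uniform state $y$, a uniform $r$-subset $B\subseteq W$, and a uniform $\zeta\in[-1,1]$.
> 2. For each predecessor draw independent $R^+,R^-\sim\nu$.
> 3. Build a branching program in $z$ for $\sigma=\operatorname{sign}(G-\zeta)$, and use it to produce the signs $\rho_{i,v}$.
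> 4. Give each variable $(i,v)$ with $i\in B$ its candidate $\rho_{i,v}$. Give every other predecessor its candidate $R^+$. Set $Y=y$.

Figure 2: Generating one case.

The first branch is possible because the positions of $T$ are known.

The program in step 3 treats each $i\in W$ in turn. It reads all bits of $z$ while accumulating $s_i$, and then records the two candidates of $(i,s_i)$. At the end it reads $\omega$, after which $G$ is determined. Its length is at most $kdL+1$ and its width is at most $q^{2k}Q^m$.

To find the output distribution, replace the ciphertext by an exact draw from $\pi_{\sigma\tau}$. This costs distance at most $2^{-d}$. All the signs then depend on the candidates only through $\sigma$, and $\sigma$ involves only the candidates of the parents. Hence the non-parents are i.i.d. with distribution $\nu$, independently of the parents and the child.

For the parents, fix $y$ and $B$. Averaging (10) over $\zeta$ replaces $\sigma$ by $G$. So the pair $(R,\rho)$ has density $1+2^{1-r}\beta G\prod_i\rho_i$ relative to independent candidates and uniform signs.

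Under this reference distribution, condition on $\rho$ and on $R^\rho=x$. The unused candidates are then independent draws from $\nu$. If $\rho'$ differs from $\rho$ exactly on $J\subseteq B$, the conditional mean of $\big(\prod_i\rho_i\rho_i'\big)g_B(y|R^{\rho'})$ is $(-1)^{|J|}E_Jg_B(y|x)$. These means sum to $D_Bg_B(y|x)$. The density of $x$ relative to $\nu^k$ is therefore

$$1+2\cdot4^{-r}\beta\kappa\omega\,D_Bg_B(y|x).$$

By (4), the average over $B$ is $1+2\varepsilon q\,\omega h(y|x)$. So the second branch outputs $(x,y)$ with probability

$$\nu^k(x)\Big(\frac1q+2\varepsilon\omega h(y|x)\Big).$$

Its equal mixture with the first branch is exactly $\nu^k(x)P_\omega(y|x)$.

Finally, suppose that $\kappa$ is computed from a guess $\beta'\in[1/2,1]$. Then $G$ changes by at most $2|\beta-\beta'|$, so $\sigma$ changes with probability at most $|\beta-\beta'|$.

**Lemma 2** *Let $r\le|W|$, $k\le d$, $kQ^{\lceil d/r\rceil}\le n$ and $\varepsilon\le\varepsilon_0(k,r)$. Given a good instance and a guess $\beta'\in[1/2,1]$, the generator runs in time polynomial in $n$, $q^k$ and $Q$. For every injection, its output is within distance $2^{-d}+|\beta-\beta'|$ of a case from $P_\omega$ in which each parent $i\in W$ is the variable $(i,s_i)$.*

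## 7 Complexity Analysis

We now bound the running time of an arbitrary algorithm from below. For a constant $C$ chosen shortly, call a time bound $t$ *admissible* if

$$\max\{n,q^k\}\le t\le2^{n^{1/C}},$$

and put

$$r=\left\lceil C\,\frac{\log t\,\log\log t}{\log n}\right\rceil.\tag{12}$$

Take $d=\lceil C_1\log t\rceil$ for a constant $C_1\ge2$. Then $k\le\log t\le d$, and $\log Q\le2a_0\log\log t$. Using $\log\log t\le(\log n)/C$, we get

$$\log\big(kQ^{\lceil d/r\rceil}\big)\le\frac{1+2a_0+4a_0C_1}{C}\,\log n .$$

So $kQ^{\lceil d/r\rceil}\le n$ once $C\ge1+2a_0+4a_0C_1$.

Let $|W|\ge r$ and $\varepsilon\le\varepsilon_0(k,r)$. Suppose that an algorithm of time $t$ does one of the following under a uniformly random placement:

- (a) it outputs $PA$ with probability at least $1/20$ on cases from $P_1$;
- (b) it accepts cases from $P_0$ and cases from $P_1$ with probabilities that differ by at least $1/20$.

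We use it to recover the key of a good instance. Try every $\beta'$ on a grid of spacing $1/(1000t)$. For the best guess, Lemma 2 produces a database of $t$ cases within distance $t2^{-d}+1/1000\le1/100$ of the intended distribution. Each database uses a fresh injection.

In case (a), take $\omega=1$ and generate $d$ databases. With probability $1-o(1)$ the algorithm returns $PA$ on one of them. This reveals at least $r$ shares, and hence $z$.

In case (b), take $\omega=z[j]$ and generate $d$ databases. Compare the acceptance frequency with the midpoint of the two ideal acceptance probabilities. By Hoeffding's inequality this gives $z[j]$ with error probability $e^{-\Omega(d)}$. Do this for every $j$.

In both cases the plain samples identify the true key among the candidates. The attack has size at most $t^{C_0}$, where $C_0$ does not depend on $C_1$ because $d\le Q\le n\le t$. Choosing $C_1\ge C_0/c_0$ contradicts the assumption. This fixes $C_1$ and then $C$.

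**Lemma 3** *Under the assumption, if $t$ is admissible, $|W|\ge r$ and $\varepsilon\le\varepsilon_0(k,r)$, then no algorithm of time $t$ achieves (a) or (b).*

Now suppose that some algorithm of admissible time $t$ finds the parents of $f$ at a level $\varepsilon\le\varepsilon_0(k,r)$. We claim that

$$\text{every }T\subsetneq[k]\text{ has a set }J\subseteq W\text{ with }|J|<r\text{ and }\Delta(T,J)\ge1/t.\tag{13}$$

Suppose that this fails for $T$. By (5) and (6), a case from (2) and a case from $P_1$ are within distance

$$\frac\varepsilon{2t}\sum_{j<r}2^j\binom kj\le\frac1{8t}.$$

The algorithm reads at most $t$ cases, so it succeeds on $P_1$ with probability at least $3/8$.

If $|W|\ge r$, this contradicts Lemma 3. If $|W|<r$, then $h=0$. Given the positions of $T$, the cases are then independent of the positions of $W$, and the success probability is at most $1/(n-k)$. This proves (13).

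Thus $f$ has margin $1/t$ at lookahead $r$. At any signal level of at least $1/t$, condition (8) holds for all $N\ge t^9$. Lemma 1 now gives our main result.

**Theorem 1** *Under the assumption, there is a constant $C$ such that the following holds for all large $n$. Let $f$ be any table, let $t$ be admissible, and let $r$ be given by (12). Suppose that some algorithm of time $t$ finds the parents at a signal level $\varepsilon\le\varepsilon_0(k,r)$.*

*Then at every signal level in $[1/t,1]$, for every placement and every $N\ge t^9$, with probability at least $1-2/n$ the true parent set is the unique MDL optimum and K3($r$) returns it. For $N=\lceil t^9\rceil$ this takes time $t^{O(\log\log t)}$.*

When $t$ is polynomial in $n$, we have $r=O(\log\log n)$ and $\varepsilon_0\ge2^{-O((\log\log n)^2)}$. For every $t$ we have $\varepsilon_0\ge5^{-k}/(2q)$. By Tian's bound, MDL cannot select $k$ parents from fewer than $2^k$ cases, so noise of this strength changes the sample requirement (8) only polynomially.

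The result can also be expressed through the leap $\ell=\ell(f)$. By definition, $f$ has a positive margin at lookahead $\ell$, so Lemma 1 applies. In the other direction, let $k\le\log n$ and $\ell\ge4C\log q\,\log\log n$. Then $t=n^{\ell/(4C\log\log n)}$ is admissible. Since $\log\log t\le2\log\log n$, equation (12) gives $r\le\ell$. Hence (13) is false for this $t$.

**Corollary 1** *Let $f$ be any table that depends on all of its $k\le\log n$ arguments, and let $0<\varepsilon\le5^{-k}/(2q)$. For all large $N$, K3($\ell$) finds the parents with $O(kn^\ell)$ score evaluations. Under the assumption, if $\ell\ge4C\log q\,\log\log n$, every algorithm that finds them takes time $n^{\Omega(\ell/\log\log n)}$, however many cases it is given.*

## 8 The Cost of Exact Search

Call an algorithm *exact* if, on every database, any parent set that it returns has minimum score. Branch and bound is exact. We show that this guarantee is expensive even on easy tables.

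In this section the predecessors may be dependent. Let $P$ be any network on the ordered variables $X_1,\dots,X_n,Y$ with values $\pm1$. Suppose that all table entries are at least a constant $\alpha>0$, and that all in-degrees are at most $\frac12\log N$. Let $\Pi$ be the parent set of $Y$, and let $N\ge n$. Put

$$k=\left\lfloor\frac{\log N}{9\log(5/(2\alpha))}\right\rfloor,\qquad\varepsilon=\frac{5^{-k}}4,\qquad\gamma=\alpha\varepsilon(2\alpha)^k .$$

For large $N$ we have $2^k\le N^{1/8}$ and $\gamma\ge N^{-1/8}$.

Write $\chi_S(v)=\prod_{i\in S}v_i$. Consider (7) for the parity table on $k$ fair coins, with $T=\emptyset$ and $r\le k$. A case from $P_\omega$ consists of uniform signs $V=(V_1,\dots,V_n)$ and a sign $V_0$ with mean $\omega\varepsilon\chi_S(V)$ given $V$. Here $S$ is a hidden $k$-set.

We convert such a case by drawing, in order,

$$X_i=x\ \text{ with probability }P(x|pa_i)+\alpha xV_i,\qquad Y=y\ \text{ with probability }P(y|x_\Pi)+\alpha yV_0 .$$

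On $N$ converted cases, let $\Gamma=-\sum\log P(Y|X_\Pi)$, where the sum is over cases. We compare the optimal score with $\Gamma$.

1. *The case $\omega=0$.* The converted cases are exact samples from $P$. Fix the columns of the predecessors and a set $U$ with $A=2^{|U|}$ instantiations. The maximized likelihoods of all binary strings of length $j$ sum to at most $j+1$, because each possible count contributes at most 1. Summing over all columns for $Y$ and using the inequality of arithmetic and geometric means,
$$\sum2^{-MDL(Y|U)}\le\Big(\frac{N/A+1}{\sqrt N}\Big)^{A}\le(N+1)^{2\sqrt N}.$$
For the last step, the base is at most 1 when $A\ge2\sqrt N$.

   A column for $Y$ has probability $2^{-\Gamma}$. Therefore
$$\Pr\big[MDL(Y|U)\le\Gamma-N^{0.6}\big]\le2^{-N^{0.6}}(N+1)^{2\sqrt N}.$$
By Tian's bound, the optimum lies among at most $(n+1)^{\log N}$ sets. So the optimal score exceeds $\Gamma-N^{0.6}$ with probability $1-o(1)$.

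2. *The case $\omega=1$.* Given all $X_j$ and $V_j$ with $1\le j<i$, the product $X_iV_i$ has mean $2\alpha$. Removing the members of $S$ from last to first gives $\mathbb E[\chi_S(X)\chi_S(V)]=(2\alpha)^k$.

   Let $Z=Y\chi_S(X)P(-Y|X_\Pi)$, which lies in $[-1,1]$. Given $X$ and $V$, the child equals $y$ with probability $P(y|X_\Pi)+\alpha y\varepsilon\chi_S(V)$. Hence
$$\mathbb E[Z|X,V]=\alpha\varepsilon\chi_S(X)\chi_S(V),\qquad\mathbb EZ=\gamma .$$
By Hoeffding's inequality, the sample mean of $Z$ is at least $3\gamma/4$ with probability $1-o(1)$.

   Now $P(Y|X_\Pi)(1+\gamma Z/2)$ defines a conditional distribution of $Y$ given $X_{\Pi\cup S}$. The maximized likelihood is at least the likelihood under this distribution. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$H(Y|\Pi\cup S)\le\Gamma-N\gamma^2/8\le\Gamma-N^{3/4}/8 .$$
The penalty of $\Pi\cup S$ is at most $N^{5/8}\log N$. So the optimal score is below $\Gamma-N^{0.7}$ with probability $1-o(1)$.

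Suppose that an exact algorithm halts within $t_0$ steps with probability at least $1/10$ on samples from $P$. Run it for $t_0$ steps on the converted cases. Accept if it returns a set whose score exceeds $\Gamma-N^{0.65}$. This test accepts with probability at least $1/10-o(1)$ when $\omega=0$. By exactness, it accepts with probability $o(1)$ when $\omega=1$. Its size is $t=(t_0N)^{O(1)}$.

Let $t_0=n^{c\log N/\log\log N}$, and suppose that $\log N\le n^c$. Then $\log t=O(\log^2N)$, so $t$ is admissible when $c$ is small. Moreover, (12) gives

$$r\le1+O\Big(c\log N+\frac{\log N\,\log\log N}{\log n}\Big)=1+O(c\log N),$$

which is at most $k$ when $c$ is small. The test then achieves (b), contradicting Lemma 3.

**Theorem 2** *Under the assumption, for every $\alpha>0$ there is $c>0$ such that the following holds for all large $n$ and all $n\le N\le2^{n^c}$. Take any binary network on $X_1,\dots,X_n,Y$ with table entries at least $\alpha$ and in-degrees at most $\frac12\log N$. On $N$ cases sampled from it, every exact algorithm for the parent set of $Y$ runs for more than*

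$$n^{c\log N/\log\log N}$$

*steps with probability at least $9/10$.*

The bound equals $N^{c\log n/\log\log N}$. The mild dependence on $N$ measured in [Tian, 2000] therefore cannot persist, with a fixed exponent, on large networks of this kind.

For example, let $Y$ be a noisy copy of one of $n$ fair coins, and let $N=n^9$. By Lemma 1, K3 reaches the optimum after $O(n)$ score evaluations. By Theorem 2, every exact algorithm takes superpolynomial time on the same data.

## 9 Conclusion

Under circular LWE, the two costs of MDL parent selection are now known up to a doubly logarithmic factor in the exponent. The cost of finding the parents of a noisy table among i.i.d. predecessors is set by the lookahead that greedy search needs. The cost of guaranteeing optimality is set by Tian's depth bound, whichever positive network of moderate in-degree produced the data.

Three questions remain open. First, Theorem 1 does not separate constant lookahead from lookahead $\log\log n$, because a key of $d\log Q$ bits provides only $O(d)$ bits of security. Second, the generator needs a weak signal, and we do not know whether the theorem holds at a constant noise rate. Third, it would be desirable to replace circular LWE by plain LWE.

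## References

[Abbe et al., 2023] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.

[Agrawal, 2020] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10).

[Applebaum et al., 2010] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*.

[Barak et al., 2010] B. Barak, I. Haitner, D. Hofheinz, and Y. Ishai. Bounded key-dependent message security. *EUROCRYPT*.

[Bouckaert, 1994] R. Bouckaert. Probabilistic network construction using the minimum description length principle. Technical report, Utrecht University.

[Brakerski and Vaikuntanathan, 2014] Z. Brakerski and V. Vaikuntanathan. Lattice-based FHE as secure as PKE. *ITCS*.

[Chillotti et al., 2016] I. Chillotti, N. Gama, M. Georgieva, and M. Izabachène. Faster fully homomorphic encryption: bootstrapping in less than 0.1 seconds. *ASIACRYPT*.

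[Cooper and Herskovits, 1992] G. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.

[Dodis et al., 2016] Y. Dodis, S. Halevi, R. Rothblum, and D. Wichs. Spooky encryption and its applications. *CRYPTO*.

[Ducas and Stehlé, 2016] L. Ducas and D. Stehlé. Sanitization of FHE ciphertexts. *EUROCRYPT*.

[Feldman et al., 2009] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2).

[Gentry et al., 2013] C. Gentry, A. Sahai, and B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. *CRYPTO*.

[Gupte et al., 2022] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.

[Joshi et al., 2024] N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.

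[Koivisto, 2006] M. Koivisto. Parent assignment is hard for the MDL, AIC, and NML costs. *COLT*.

[Micciancio and Vaikuntanathan, 2024] D. Micciancio and V. Vaikuntanathan. SoK: Learning with errors, circular security, and fully homomorphic encryption. *PKC*.

[Rabin, 1989] M. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *Journal of the ACM*, 36(2).

[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).

[Suzuki, 1996] J. Suzuki. Learning Bayesian belief networks based on the minimum description length principle: an efficient algorithm using the B&B technique. *ICML*.

[Tian, 2000] J. Tian. A branch-and-bound algorithm for MDL learning Bayesian networks. *UAI*. arXiv:1301.3897.

[Vadhan, 2017] S. Vadhan. On learning vs. refutation. *COLT*.

[Vardi, 2026] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
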